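# Erasure Decoding with Message-Independent Public Discussion: Exponentially Small Undetected Error at Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi and Tan studied coding with an erasure option at code sizes $\log M_n=nC-an^{1-t}$, where $0<t\le 1/2$. In their codes, an undetected error probability of $\exp(-bn^{1-t})$ uses up $bn^{1-t}$ nats of the backoff from capacity. We study how far this tradeoff can be improved when the terminals may also talk over a noiseless public link, provided that the transcript is exactly independent of the message. For every discrete memoryless channel with positive dispersion, two public messages remove the penalty and make the undetected error probability decay as $e^{-nE}$ for an explicit $E>0$. For additive channels on $d$ letters with a positive, nonuniform noise distribution $P$, we prove converses over all codes and all such discussions. Our total error probability is then asymptotically optimal. The best exponent at capacity lies between $dP_{\min}L$ and $L$, where $L$ is the lautum information, and it is zero if the receiver stays silent. On every binary symmetric channel with crossover probability in $(0,1/2)$, we determine it within a factor of five. For prime $d$, a second, linear protocol removes the penalty to leading order, for every $b$, even when the listener is given the entire noise sequence.

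## I. Introduction

### A. Background

A decoder with an erasure option may refuse to decide, and so can trade undetected errors for erasures. Forney [2] found the optimal decoder for this purpose. Tan and Moulin [3] treated the case in which both error probabilities are constant.

Hayashi and Tan [1] studied the case in which the two probabilities live on different scales. They took $\log M_n=nC-an^{1-t}$ and an undetected error probability of about $\exp(-bn^{1-t})$. On an additive channel with dispersion $V$, their total error probability is

$$
\exp\Big(-\frac{(a-b)^2+o(1)}{2V}\,n^{1-2t}\Big)\quad\text{or}\quad \Phi\Big(\frac{b-a}{\sqrt V}\Big)+o(1). \tag{1}
$$

The first expression holds in the *moderate deviations regime*, where $0<t<1/2$ and $a>b>0$. The second holds in the *mixed regime*, where $t=1/2$. They also showed that, on average over uniformly random codebooks, no decoder does better. In both regimes, a factor $e^{-k}$ in the undetected error probability costs $k$ nats of message.

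The same price is paid in secret key agreement by public discussion [4], [5]. The standard way to confirm that two strings agree, except with probability $e^{-k}$, is to publish a hash of $k$ nats and shorten the key accordingly [7]. See [8], [9] for treatments of this verification step in quantum key distribution. The second-order optimal protocol of Hayashi, Tyagi and Watanabe [6, Theorem 5] also pays one bit of key for each halving of its reconciliation error bound.

We ask whether the price in (1) survives public discussion. Some restriction is needed, since otherwise the message could simply be announced. We require the whole transcript to be statistically independent of the message. On additive channels, such a discussion improves neither the capacity nor the dispersion, and verification by hashing merely reproduces (1).

### B. Main Contributions

First, we show that the price can be avoided entirely. We keep the random codebook and threshold decoder of [1] and add one public message in each direction. On every discrete memoryless channel (DMC) with positive dispersion, the total error probability becomes that of (1) with $b=0$, and the undetected error probability falls to $e^{-nE}$ (Theorem 1).

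The mechanism is easy to describe for a binary symmetric channel (BSC) with crossover probability $p<1/2$. The receiver takes the positions that he believes were flipped, mixes in about equally many other positions at random, and publishes his received bits on the resulting set.

- If he decoded correctly, what he publishes is independent of the codeword, up to the small effect of conditioning on success. About half of the published bits match the sender's.
- If he decoded wrongly, about a fraction $1-p$ of them match, and the sender notices.

Second, we prove converses for additive channels with positive, nonuniform noise. They cover arbitrary codes, adaptive inputs and any finite number of rounds. Our total error probability cannot be improved (Theorem 3). The exponent at capacity is finite, and it vanishes if only the sender speaks (Theorem 4). Our upper and lower bounds on the exponent are asymptotically equal for very noisy channels, and differ by at most a factor of five on the BSC (Corollary 5).

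Finally, we consider a listener who also learns the noise sequence, against whom the scheme above is not secret. For additive channels with prime alphabet size, a different protocol still removes $b$ from (1) (Theorem 2). It uses only parity checks, and so it also applies to heralded entanglement distillation.

These results concern an enlargement of the model of [1]. We do not claim to improve (1) without discussion, and we do not determine the optimal exponent exactly.

Several ingredients are borrowed. Letting the sender confirm a tentative decision is the idea of Yamamoto and Itoh [11]; see also Burnashev [10]. In those schemes the feedback reveals the message. Writing a channel as a random map is the functional representation lemma [12, Appendix B], and hypothesis testing under privacy constraints is studied in [13]. Theorem 2 uses random parity hashing [14], incremental hashing as in [6], and the idea of Vollbrecht and Verstraete [15] of first learning parities within small groups. Theorem 3 is an application of the conditional independence testing method of Tyagi and Watanabe [16]. One step of Theorem 4 parallels the impersonation bound of authentication theory [17]. To our knowledge, the two verification procedures and the resulting bounds on the exponent at capacity are new.

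### C. Paper Organization

Section II sets up the model. Section III-A states the direct results and Section III-B the converses. Section IV contains the proofs, and Section V lists open problems. Two auxiliary lemmas are proved in the appendices.

## II. Notation and Problem Setting

### A. Notation

Alphabets are finite and logarithms are natural. We write $\Phi$ for the standard Gaussian distribution function and $d_H$ for Hamming distance. Let

$$h_d(s):=-s\log s-(1-s)\log(1-s)+s\log(d-1).$$

For $0<s\le 1-1/d$, a Hamming ball of radius $\lfloor sn\rfloor$ in $\mathbb Z_d^n$ has $\exp(nh_d(s)+o(n))$ elements.

### B. Discrete Memoryless Channels

Let $W:\mathcal X\to\mathcal Y$ be a DMC with capacity $C$. Fix a capacity-achieving input distribution $P_X$, with output distribution $P_Y$ and reverse channel $P_{X|Y}$. In the direct results we delete all letters of probability zero.

The information density $\imath(x;y):=\log[W(y|x)/P_Y(y)]$ has conditional mean $C$ given each remaining input letter. Its variance is denoted by $V$, and **we assume $V>0$ throughout**. Let $S_n$ be a sum of $n$ independent copies of $\imath(X;Y)$.

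Suppose that $\tau_n=nC-an^{1-t}+o(n^{1-t})$. The moderate deviations theorem [19, Theorem 3.7.1] and the central limit theorem give

$$
\Pr(S_n\le\tau_n)=
\begin{cases}
\exp\big(-\frac{a^2+o(1)}{2V}\,n^{1-2t}\big), & 0<t<\frac12,\ a>0,\\[1mm]
\Phi(-a/\sqrt V)+o(1), & t=\frac12,\ a\in\mathbb R.
\end{cases}\tag{2}
$$

We call $(t,a)$ *admissible* if it falls under one of these two cases. We often use the slack

$$\sigma_n:=n^{1-3t/2}. \tag{3}$$

It is $o(n^{1-t})$, while $e^{-\sigma_n}$ is negligible relative to (2).

### C. Additive DMCs

As in [1], a DMC is *additive* if $\mathcal X=\mathcal Y=\mathbb Z_d$ and $Y=X+Z$, where the noise distribution $P$ has positive entries. We then take $P_X$ to be uniform. Thus $C=\log d-H(P)$, the sum $S_n$ is $\sum_{s=1}^n\log(dP(Z_s))$, and $V>0$ means that $P$ is not uniform.

Let $P_{\min}$ and $P_{\max}$ be the smallest and largest entries of $P$, and put

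$$
L:=\frac1d\sum_z\log\frac1{dP(z)},\qquad \Lambda:=\log\frac{P_{\max}}{P_{\min}}.
$$

Both are positive. The quantity $L=D(P_XP_Y\|P_{XY})$ is the lautum information [18]. Define $\theta\in(0,1-1/d)$ by $h_d(\theta)=H(P)$.

### D. Coding with the Erasure Option and Public Discussion

The sender holds a message $J$, uniform on $\{1,\dots,M\}$. Each terminal has independent private randomness. The channel is used $n$ times. Before, between and after these uses, the terminals may exchange finitely many messages over a noiseless public link. The public messages so far determine whose turn is next. The complete public transcript is denoted by $F$.

The sender's channel inputs and public messages may depend on $J$, her randomness and the earlier public messages. The receiver's public messages may depend on his randomness, the channel outputs so far and the earlier public messages. At the end he outputs $\hat J\in\{0,1,\dots,M\}$, where $0$ denotes an erasure.

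Such a protocol is an $(n,M)$ *discussion code* if

$$J\text{ is independent of }F. \tag{4}$$

The codes of [1] are the discussion codes in which $F$ is empty.

### E. Total and Undetected Error Probabilities

The total error event is $\mathcal E_1:=\{\hat J\ne J\}$. The undetected error event is $\mathcal E_2:=\{\hat J\notin\{0,J\}\}$. As in [1], our main interest is in code sizes that satisfy, up to rounding,

$$\log M_n=nC-an^{1-t}. \tag{5}$$

## III. Main Results

### A. Direct Results

A *representation* of $W$ is a distribution $\mu$ on maps $g:\mathcal X\to\mathcal Y$ such that $\mu\{g:g(x)=y\}=W(y|x)$ for all $x,y$. Define

$$
Q_g(x):=\sum_{x'}P_X(x')\,P_{X|Y}\big(x\,|\,g(x')\big),\qquad
E(P_X,W):=\max_\mu\sum_g\mu(g)\,D(P_X\|Q_g). \tag{6}
$$

The maximization is over representations and is a linear program. Lemma 8 in Appendix A shows that $0<E(P_X,W)<\infty$. It also shows that $E(P_X,W)\ge dP_{\min}L$ for additive DMCs.

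**Theorem 1 (Direct Result for General DMCs).** *Let $W$ be a DMC and $P_X$ a capacity-achieving input distribution with $V>0$. Let $(t,a)$ be admissible, let $M_n$ satisfy (5), and let $0<E<E(P_X,W)$. There are $(n,M_n)$ discussion codes such that*

$$
\liminf_{n\to\infty}-\frac{\log\Pr(\mathcal E_1)}{n^{1-2t}}\ge\frac{a^2}{2V}\qquad\text{if }t<\tfrac12, \tag{7}
$$

$$
\limsup_{n\to\infty}\Pr(\mathcal E_1)\le\Phi\Big(-\frac a{\sqrt V}\Big)\qquad\text{if }t=\tfrac12, \tag{8}
$$

*and $\Pr(\mathcal E_2)\le e^{-nE}$ for all large $n$. The discussion follows the last channel use. It consists of one message from the receiver and one reply.*

Section IV-A contains the proof. For the BSC with $p=0.11$, the theorem allows $E=0.103$, while $C\approx0.347$ nats. A public hash giving the same protection would consume about 30% of the capacity.

A listener who knows the noise can turn the output symbols published in this scheme into input symbols. The next theorem covers such a listener.

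**Theorem 2 (Direct Result with the Noise Disclosed).** *Let $W$ be an additive DMC with $d$ prime and $V>0$. Let $(t,a)$ be admissible, let $M_n$ satisfy (5), and let $k_n=o(n^{1-t}\log n)$. There are $(n,M_n)$ discussion codes such that:*

1. *$J$ is independent of the pair $(F,Z^n)$;*
2. *the total error probability satisfies (7) or (8), according to the value of $t$;*
3. *$\Pr(\mathcal E_2)\le e^{-k_n}$ for all large $n$.*

The proof, in Section IV-B, uses many rounds of discussion. With $k_n=n^{1-t}\sqrt{\log n}$, one sequence of codes meets the undetected error requirement of [1] for every $b$ and has the total error probability corresponding to $b=0$.

### B. Tightness over All Codes

We now show how little room these constructions leave on additive channels.

**Theorem 3 (Total Error Converse).** *Let $W$ be an additive DMC with $V>0$, let $(t,a)$ be admissible, and let $M_n$ satisfy (5). Every sequence of $(n,M_n)$ discussion codes satisfies*

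$$
\limsup_{n\to\infty}-\frac{\log\Pr(\mathcal E_1)}{n^{1-2t}}\le\frac{a^2}{2V}\quad\text{if }t<\tfrac12,
\qquad
\liminf_{n\to\infty}\Pr(\mathcal E_1)\ge\Phi\Big(-\frac a{\sqrt V}\Big)\quad\text{if }t=\tfrac12 .
$$

Theorems 1 and 3 together settle both regimes of [1] for discussion codes on additive channels. The optimal total error probability is given by (2), whatever the value of $b$.

**Theorem 4 (Undetected Error Converse).** *Let $W$ be an additive DMC with $V>0$. Consider any sequence of $(n,M_n)$ discussion codes with*

$$\log M_n\ge nC-o(n)\qquad\text{and}\qquad\limsup_{n\to\infty}\Pr(\mathcal E_1)<1. \tag{9}$$

*Then*

$$\limsup_{n\to\infty}-\frac1n\log\Pr(\mathcal E_2)\le\min\{L,\,2\theta\Lambda\}. \tag{10}$$

*If the receiver sends no public messages, the left side of (10) is zero.*

Let $E^*(W)$ be the supremum of $\liminf_n-\frac1n\log\Pr(\mathcal E_2)$ over all sequences of discussion codes that satisfy (9).

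**Corollary 5 (The Exponent at Capacity).** *For an additive DMC with $V>0$,*

$$dP_{\min}L\le E^*(W)\le\min\{L,\,2\theta\Lambda\}. \tag{11}$$

*In particular, $E^*(W)/C\to1$ as $P$ tends to the uniform distribution with $d$ fixed. For the BSC with $0<p<1/2$,*

$$
p\log\frac1{4p(1-p)}\le E^*(W)\le\min\Big\{\frac12\log\frac1{4p(1-p)},\ 2p\log\frac{1-p}p\Big\}. \tag{12}
$$

*The ratio of the two bounds in (12) is at most $5$. It tends to $1$ as $p\to1/2$ and to $2$ as $p\to0$.*

Thus, on a very noisy additive channel, the protection available at no cost in rate is asymptotically that of a hash as long as the whole message, and no more.

The converses rest on two non-asymptotic lemmas. Given a discussion code, let $\mathbb Q$ be the law obtained by running the same protocol with uniformly distributed noise. Condition (4) need not hold under $\mathbb Q$.

**Lemma 6 (Comparison with a Useless Channel).** *Consider an $(n,M)$ discussion code for an additive DMC. Let $\tau\in\mathbb R$, and let $\sigma>0$ satisfy $2e^\sigma\le M$. Then*

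$$
\mathbb Q(\mathcal E_2)\ge\frac M2\,e^{-\sigma-\tau}\big[\Pr(S_n\le\tau)-\Pr(\mathcal E_1)-e^{-\sigma}\big]. \tag{13}
$$

*Consequently,*

$$\Pr(\mathcal E_1)\ge\Pr(S_n\le\log M-2\sigma)-3e^{-\sigma}. \tag{14}$$

**Lemma 7 (Extraction of a Code with Large Distance).** *Suppose that an $(n,M)$ discussion code for an additive DMC with $V>0$ satisfies $\Pr(\mathcal E_1)\le\epsilon<1$ and $\Pr(\mathcal E_2)\le\frac{1-\epsilon}2e^{-k}$, where $k>0$. Then some subset of $\mathbb Z_d^n$ has at least $\frac{1-\epsilon}2M$ elements and minimum distance at least $k/\Lambda$.*

The factor $2$ that remains in (12) as $p\to0$ comes from applying the Hamming bound to this subset. It is the gap between the Hamming and Gilbert–Varshamov bounds.

## IV. Proofs of the Main Results

### A. Proof of Theorem 1

Let $\mu$ attain the maximum in (6), and consider only maps in its support. A sequence of maps $\mathbf g=(g_1,\dots,g_n)$ acts on $\mathcal X^n$ letter by letter. Define

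$$T(\mathbf x,\mathbf g):=\sum_{s=1}^n\log\frac{P_X(x_s)}{Q_{g_s}(x_s)}.$$

Let $T_n$ denote $T(X^n,G^n)$ when $(X^n,G^n)\sim P_X^n\times\mu^n$. We will show that, for every $M$ and all $\sigma,k>0$, there is a discussion code with two public messages such that

$$
\Pr(\mathcal E_1)\le\Pr\big(S_n\le\log(2M)+2\sigma\big)+\Pr(T_n<k)+3e^{-\sigma},\qquad
\Pr(\mathcal E_2)\le2e^{-k}. \tag{15}
$$

*Step 1 (Transmission and the receiver's message).* Put $N:=\lceil Me^\sigma\rceil\le2Me^\sigma$, and fix a codebook $\mathbf x_1,\dots,\mathbf x_N$. We use the threshold decoder of [1]. It sets $\psi(\mathbf y)=i$ if $i$ is the only index with

$$W^n(\mathbf y|\mathbf x_i)\ge Ne^\sigma P_Y^n(\mathbf y), \tag{16}$$

and sets $\psi(\mathbf y)=0$ if there is no such unique index.

The sender draws $I$ uniformly from $\{1,\dots,N\}$, independently of $J$, and transmits $\mathbf x_I$. The receiver computes $\hat I=\psi(Y^n)$. If $\hat I=0$, he announces an erasure. Otherwise he draws $\hat G$ from $\mu^n$ conditioned on $\hat G(\mathbf x_{\hat I})=Y^n$, and publishes it.

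Let $q(\mathbf g|i)$ be the probability that he publishes $\mathbf g$ given $I=i$. Separating the cases $\hat I=i$ and $\hat I\neq i$ gives

$$q(\mathbf g|i)=\mu^n(\mathbf g)\,\mathbf 1\{\psi(\mathbf g(\mathbf x_i))=i\}+w(\mathbf g|i), \tag{17}$$

where

$$
w(\mathbf g|i):=\mu^n(\mathbf g)\sum_{i'\ne i}\mathbf 1\{\psi(\mathbf g(\mathbf x_{i'}))=i'\}\,
\frac{W^n(\mathbf g(\mathbf x_{i'})|\mathbf x_i)}{W^n(\mathbf g(\mathbf x_{i'})|\mathbf x_{i'})}. \tag{18}
$$

In the first term of (17), the channel probability has cancelled against the normalization of the conditional draw. This cancellation is why a correct receiver reveals so little.

*Step 2 (The sender's reply).* For each $\mathbf g$, let

$$\mathcal A_{\mathbf g}:=\{i:\ \psi(\mathbf g(\mathbf x_i))=i,\ \ T(\mathbf x_i,\mathbf g)\ge k\}.$$

Delete fewer than $M$ elements to obtain a set $\mathcal A'_{\mathbf g}$ whose size is a multiple of $M$. Fix a labelling $\kappa_{\mathbf g}:\mathcal A'_{\mathbf g}\to\mathbb Z_M$ that uses every label equally often.

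Suppose that the sender hears $\mathbf g$. If $I\in\mathcal A'_{\mathbf g}$, she *accepts* with probability $\mu^n(\mathbf g)/q(\mathbf g|I)$, which is at most one by (17). On accepting, she publishes $J+\kappa_{\mathbf g}(I)\bmod M$. In every other case she announces an erasure.

If she accepts and $\hat I\in\mathcal A'_{\mathbf g}$, the receiver subtracts $\kappa_{\mathbf g}(\hat I)$ and outputs the representative in $\{1,\dots,M\}$. Otherwise he erases.

*Step 3 (Secrecy).* By construction,

$$\Pr(I=i,\ \hat G=\mathbf g,\ \text{accept})=\frac{\mu^n(\mathbf g)}N\,\mathbf 1\{i\in\mathcal A'_{\mathbf g}\}. \tag{19}$$

Given $J=j$, an accepting transcript $(\mathbf g,v)$ therefore has probability $\mu^n(\mathbf g)|\mathcal A'_{\mathbf g}|/(NM)$. This does not depend on $j$. Transcripts that end in an erasure are generated without using $J$. Hence (4) holds for every codebook.

*Step 4 (Errors for a fixed codebook).* Define

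$$
\varepsilon:=\frac1N\sum_i\mu^n\{\mathbf g:i\notin\mathcal A_{\mathbf g}\},\qquad
u:=\frac1N\sum_i\sum_{\mathbf g}w(\mathbf g|i)\,\mathbf 1\{T(\mathbf x_i,\mathbf g)\ge k\}.
$$

By (19), the sender accepts with probability at least $1-\varepsilon-M/N$. The probability that she accepts while $\hat I\ne I$ is at most $u$. If she accepts and $\hat I=I$, the output is correct. Thus

$$\Pr(\mathcal E_1)\le\varepsilon+u+e^{-\sigma},\qquad\Pr(\mathcal E_2)\le u. \tag{20}$$

*Step 5 (Averaging over the codebook).* Draw the codewords independently from $P_X^n$. When $G^n\sim\mu^n$, the word $G^n(\mathbf x_i)$ has law $W^n(\cdot|\mathbf x_i)$. By Markov's inequality, each other codeword satisfies (16) at this word with probability at most $e^{-\sigma}/N$. The union bound gives

$$\mathbb E[\varepsilon]\le\Pr(S_n<\log N+\sigma)+e^{-\sigma}+\Pr(T_n<k). \tag{21}$$

To bound $u$, apply (16) to the denominators in (18) and then drop the indicators there. Since $P_X(x)W(y|x)/P_Y(y)=P_{X|Y}(x|y)$, we obtain

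$$
\begin{aligned}
\mathbb E[u]&\le e^{-\sigma}\sum_{\mathbf g,\mathbf x,\mathbf x'}\mu^n(\mathbf g)\,P_X^n(\mathbf x')\,P^n_{X|Y}\big(\mathbf x|\mathbf g(\mathbf x')\big)\,\mathbf 1\{T(\mathbf x,\mathbf g)\ge k\}\\
&=e^{-\sigma}\sum_{\mathbf g,\mathbf x}\mu^n(\mathbf g)\,P_X^n(\mathbf x)\,e^{-T(\mathbf x,\mathbf g)}\,\mathbf 1\{T(\mathbf x,\mathbf g)\ge k\}\\
&\le e^{-\sigma-k}.
\end{aligned}
$$

Some codebook therefore satisfies $\varepsilon+e^ku\le\mathbb E[\varepsilon]+e^{-\sigma}$. The right side is at most $2$. Combining this with (20) and (21) proves (15).

*Step 6 (Asymptotics).* Take $\sigma=\sigma_n$ and $k=nE+\log2$. The variable $T_n$ is a sum of $n$ bounded i.i.d. terms with mean $E(P_X,W)>E$. Hoeffding's inequality gives $\Pr(T_n<k)=e^{-\Omega(n)}$. The theorem now follows from (2), (3) and (15). ∎

**Remark 1.** The construction also works for key agreement from an i.i.d. source $P_{XY}$, when the eavesdropper sees only the discussion. The first terminal inserts her observation at a uniformly random position $I$ among $N-1$ independent samples from $P_X^n$, and publishes the list. This list is a random codebook independent of $I$, so the averaged bounds above apply. By (19), on acceptance the key $\kappa_{\hat G}(I)$ is exactly uniform given the transcript.

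### B. Proof of Theorem 2

We may assume that $k:=k_n\ge n^{1-t}$. Put $\sigma:=\sigma_n$. Let $l$ be the largest multiple of $d$ with $P_{\min}^l\ge n^{-t/2}$, so that $l=\Theta(\log n)$. Set

$$
m:=\lfloor n/l\rfloor,\qquad r_1:=\lceil2k/L\rceil,\qquad r_2:=\lceil k/(l\Lambda)\rceil,\qquad\rho:=\lceil\log_dM_n\rceil.
$$

Then $r_2=o(n^{1-t})$. Moreover, $mP_{\min}^l=\Omega(n^{1-t/2}/\log n)$, which exceeds $2\max\{r_1,r_2\}$ for large $n$.

The sender transmits independent uniform symbols, independent of $J$. Only the first $ml$ positions are used, and we write $X,Y,Z\in\mathbb F_d^{ml}$ for the corresponding vectors. To *query* a linear form $h$, the terminals publish $h(X)$ and $h(Y)$. Both then know $h(Z)$. All random choices of queries are made in public.

*Step 1 (Groups).* Split the positions into $m$ groups of length $l$. Describe the noise in group $i$ by its *first symbol* and its *pattern*,

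$$R_i:=Z_{i,1},\qquad U_i:=(Z_{i,s}-Z_{i,1})_{s=1}^l .$$

The pairs $(R_i,U_i)$ are i.i.d., and $P_{R|U}(z|u)$ is proportional to $\prod_sP(z+u_s)$. Call a pattern *balanced* if every element of $\mathbb F_d$ occurs in it $l/d$ times. Let $z_*$ be a least likely noise symbol. Then

$$
P_{R|U}(z|u)=\frac1d\ \text{ for balanced }u,\qquad
P_{R|U}(z_*|0)=\frac{P_{\min}^l}{\sum_zP(z)^l}\le e^{-l\Lambda}. \tag{22}
$$

*Step 2 (The protocol).* We use the search procedure of Lemma 9 in Appendix B, with slack $\sigma$ and with fresh randomness each time.

1. Search for $U^m$ with reference distribution $P_U^m$. Call the result $\hat U^m$.
2. Query $R_i$ in the first $r_1$ groups for which $\hat U_i$ is balanced. Erase unless there are $r_1$ such groups and their answers satisfy
$$\sum_i\log\frac1{dP(R_i)}\ge k. \tag{23}$$
3. Search for the remaining $m-r_1$ first symbols with reference distribution $\prod_iP_{R|U}(\cdot|\hat U_i)$. Call the results $\hat R_i$. The terminals now have an estimate $\hat Z$ of $Z$.
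4. Query $R_i$ in the first $r_2$ groups with $\hat U_i=0$ and $\hat R_i=z_*$. Erase unless there are $r_2$ such groups and every answer is $z_*$.
5. Erase if more than $ml-\rho$ queries have been made. Otherwise choose, by a fixed rule, a linear map $K:\mathbb F_d^{ml}\to\mathbb F_d^\rho$ whose coordinate forms are linearly independent modulo the queried forms.

Identify the messages with distinct elements of $\mathbb F_d^\rho$. If no erasure has occurred, the sender publishes $J+K(X)$. The receiver subtracts $K(Y-\hat Z)$, and erases if the result is not a message.

*Step 3 (Secrecy).* Condition on $J$, on $Z^n$ and on the randomness of the searches. The queries, the public erasure decisions and $K$ are then fixed, and they do not depend on the value of $J$. The vector $X$ is still uniform. Hence $K(X)$ is uniform and independent of all the values $h(X)$ and $h(Y)=h(X)+h(Z)$ that were published. The conditional law of $F$ therefore does not depend on $J$. This proves assertion 1.

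*Step 4 (Undetected error).* An undetected error requires $\hat Z\ne Z$.

Suppose first that the first search fails. Fix a candidate $\mathbf u'$. For any value of $Z$ with $U^m\ne\mathbf u'$, Lemma 9 shows that the search returns $\mathbf u'$ with probability at most $e^{-\sigma}P_U^m(\mathbf u')$. The groups examined in stage 2 are determined by $\mathbf u'$. Under the unconditioned law of $Z$, their first symbols are i.i.d. with distribution $P$, so

$$\mathbb E\prod_i\frac1{dP(R_i)}=1 .$$

By Markov's inequality, (23) holds for these groups with probability at most $e^{-k}$. Summing over $\mathbf u'$ gives

$$\Pr(\hat U^m\ne U^m,\ \text{stage 2 is passed})\le e^{-\sigma-k}. \tag{24}$$

Suppose next that the first search succeeds and the second fails. Condition on $U^m=\mathbf u$, and let $\pi_{\mathbf u}$ be the corresponding reference distribution in stage 3. Fix a candidate $\mathbf r'$. For any value of $Z$ at which $\mathbf r'$ is wrong, the probability that the searches return $\mathbf u$ and $\mathbf r'$ is at most $e^{-\sigma}\pi_{\mathbf u}(\mathbf r')$.

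The groups examined in stage 4 are determined by $(\mathbf u,\mathbf r')$, and they have pattern $0$. Conditioned only on $U^m=\mathbf u$, their first symbols all equal $z_*$ with probability at most $e^{-r_2l\Lambda}\le e^{-k}$, by (22). Summing over $\mathbf r'$ and averaging over $\mathbf u$ gives

$$\Pr(\hat U^m=U^m,\ \hat Z\ne Z,\ \text{stage 4 is passed})\le e^{-\sigma-k}. \tag{25}$$

Since $2e^{-\sigma}\le1$ for large $n$, assertion 3 follows from (24) and (25).

*Step 5 (Total error).* We first discard three unlikely events.

- At least one search fails with probability at most $2e^{-\sigma}$, by Lemma 9.
- A group is balanced with probability at least $P_{\min}^l$, and it has $(U_i,R_i)=(0,z_*)$ with probability $P_{\min}^l$. By the Chernoff bound, there are too few groups of one of these kinds with probability at most $2\exp(-mP_{\min}^l/8)$.
- Given $U^m$, the first symbols of the first $r_1$ balanced groups are independent and uniform. The sum in (23) over these groups has mean $r_1L\ge2k$, and each term lies in an interval of length $\Lambda$. By Hoeffding's inequality, the sum is below $k$ with probability at most $\exp(-kL/\Lambda^2)$.

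These probabilities add up to $O(e^{-\sigma})$. Outside the three events, $\hat Z=Z$ and stages 2 and 4 are passed.

It remains to count the number $q$ of queries. By (22), each query in stage 2 costs $\log d=-\log P_{R|U}(R_i|U_i)$ nats. This is exactly what that symbol would have cost in the second search, so stage 2 wastes nothing. Adding the bounds of Lemma 9 gives

$$
\begin{aligned}
q\log d&\le-\log P_U^m(U^m)-\sum_{i=1}^m\log P_{R|U}(R_i|U_i)+2\sigma+(r_2+2)\log d\\
&=ml\log d-S_{ml}+2\sigma+(r_2+2)\log d .
\end{aligned}
$$

Stage 5 is passed whenever $(ml-q)\log d\ge\log M_n$. Therefore

$$\Pr(\mathcal E_1)\le\Pr\big(S_{ml}\le\log M_n+2\sigma+(r_2+2)\log d\big)+O(e^{-\sigma}).$$

Here $|S_n-S_{ml}|=O(\log n)$ and $\sigma+r_2=o(n^{1-t})$. Assertion 2 now follows from (2). ∎

**Remark 2.** Suppose that the terminals share $n$ copies of the state $\sum_zP(z)|\phi_z\rangle\langle\phi_z|$, where $|\phi_z\rangle=d^{-1/2}\sum_x|x,x+z\rangle$. Each query can be made by local parity measurements, as in [14]. After stage 5, let the terminals measure further forms until $ml-\rho$ independent ones have been measured, and let the receiver subtract $\hat Z$. If $\hat Z=Z$, they hold a maximally entangled state of Schmidt rank $d^\rho\ge M_n$. Thus the bounds of Theorem 2 also hold for the probabilities of a flagged failure and of an unflagged wrong state in two-way entanglement distillation.

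### C. Proof of Lemma 6

Fix values $(j,\mathbf x,\mathbf y,f,\hat\jmath)$ of $(J,X^n,Y^n,F,\hat J)$. These values occur exactly when three independent events occur:

- $J=j$, and the sender's strategy, given the receiver's part of $f$, produces $\mathbf x$ and her part of $f$;
- the receiver's strategy, given $\mathbf y$ and the sender's part of $f$, produces his part of $f$ and the output $\hat\jmath$;
- the noise equals $\mathbf y-\mathbf x$.

Hence

$$\Pr(j,\mathbf x,\mathbf y,f,\hat\jmath)=A(j,\mathbf x,f)\,B(\hat\jmath,\mathbf y,f)\,W^n(\mathbf y|\mathbf x), \tag{26}$$

where $A$ and $B$ are nonnegative and do not depend on the noise distribution. Under $\mathbb Q$, the last factor is replaced by $d^{-n}$. It follows that the likelihood ratio of the true law to $\mathbb Q$ is $e^{S_n}$. It also follows that, under $\mathbb Q$, the variables $J$ and $\hat J$ are conditionally independent given $F$.

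Define

$$\mathcal L_f:=\{j\in\{1,\dots,M\}:\ \mathbb Q(J=j\,|\,F=f)\le e^\sigma/M\}.$$

This set omits at most $Me^{-\sigma}$ messages, so (4) gives $\Pr(J\notin\mathcal L_F)\le e^{-\sigma}$. Let $\mathcal B:=\{\hat J=J\in\mathcal L_F\}$. Changing the measure on $\mathcal B\cap\{S_n\le\tau\}$ yields

$$\mathbb Q(\mathcal B)\ge e^{-\tau}\big[\Pr(S_n\le\tau)-\Pr(\mathcal E_1)-e^{-\sigma}\big].$$

Conditional independence under $\mathbb Q$ gives

$$
\mathbb Q(\mathcal B)\le\frac{e^\sigma}M\,\mathbb Q(\hat J\in\mathcal L_F),\qquad
\mathbb Q(\mathcal E_2)\ge\Big(1-\frac{e^\sigma}M\Big)\mathbb Q(\hat J\in\mathcal L_F).
$$

Since $e^\sigma/M\le1/2$, these three inequalities imply (13). To obtain (14), take $\tau=\log M-2\sigma$ and use $\mathbb Q(\mathcal E_2)\le1$. ∎

### D. Proof of Lemma 7

Using (26), define $B_j(\mathbf x,f):=\sum_{\mathbf y}B(j,\mathbf y,f)W^n(\mathbf y|\mathbf x)$. Then

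$$\Pr(J=j,\ X^n=\mathbf x,\ F=f,\ \hat J=j')=A(j,\mathbf x,f)\,B_{j'}(\mathbf x,f).$$

Changing one input letter changes $W^n$ by a factor of at most $e^\Lambda$. Hence

$$B_j(\mathbf x',f)\ge e^{-\Lambda d_H(\mathbf x,\mathbf x')}B_j(\mathbf x,f). \tag{27}$$

Call a triple $(j,\mathbf x,f)$ *safe* if

$$B_j(\mathbf x,f)>0\qquad\text{and}\qquad\sum_{j'\notin\{0,j\}}B_{j'}(\mathbf x,f)\le e^{-k}B_j(\mathbf x,f).$$

The probability that $\hat J=J$ while $(J,X^n,F)$ is not safe is at most $e^k\Pr(\mathcal E_2)\le(1-\epsilon)/2$. Therefore $(J,X^n,F)$ is safe with probability at least $(1-\epsilon)/2$.

By (4), $J$ is uniform given $F$. So there is a transcript $f$ for which at least $(1-\epsilon)M/2$ messages $j$ have a word $\mathbf x_j$ that makes $(j,\mathbf x_j,f)$ safe. For two such messages $j\ne j'$, safety and (27) give

$$
e^{-2k}\ge\frac{B_{j'}(\mathbf x_j,f)}{B_j(\mathbf x_j,f)}\cdot\frac{B_j(\mathbf x_{j'},f)}{B_{j'}(\mathbf x_{j'},f)}\ge e^{-2\Lambda d_H(\mathbf x_j,\mathbf x_{j'})}.
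$$

The words $\mathbf x_j$ form the required subset. ∎

### E. Proofs of Theorems 3 and 4

Theorem 3 follows from (2) and from (14) with $\sigma=\sigma_n$.

For Theorem 4, fix $\epsilon<1$ such that $\Pr(\mathcal E_1)\le\epsilon$ for all large $n$.

*The bound $L$.* Apply (13) with $\sigma=\sqrt n$ and $\tau=nC+n^{2/3}$. The bracket is at least $1-\epsilon-o(1)$, so $\mathbb Q(\mathcal E_2)\ge e^{-o(n)}$.

Under $\mathbb Q$, the variable $S_n$ is a sum of bounded i.i.d. terms with mean $-L$. For each $\eta>0$, we thus have $\mathbb Q(S_n<-n(L+\eta))=e^{-\Omega(n)}$. Changing the measure back gives

$$\Pr(\mathcal E_2)\ge e^{-n(L+\eta)}\big(e^{-o(n)}-e^{-\Omega(n)}\big).$$

Letting $\eta\downarrow0$ proves the bound.

*The bound $2\theta\Lambda$.* Suppose that $\Pr(\mathcal E_2)\le e^{-nE}$ for infinitely many $n$, where $E>2\theta\Lambda$. Choose $\theta'\in(\theta,1-1/d)$ with $2\theta'\Lambda<E$. For all large such $n$, Lemma 7 with $k=nE-O(1)$ gives at least $(1-\epsilon)M_n/2$ disjoint balls of radius $\lfloor\theta'n\rfloor$. Hence

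$$\log M_n\le n\big(\log d-h_d(\theta')\big)+o(n).$$

Since $h_d(\theta')>H(P)$, this contradicts (9).

*A silent receiver.* In this case the law of $(J,X^n,F)$ does not depend on the channel, and $\hat J$ is drawn from a kernel $\beta(\cdot|Y^n,F)$. Define

$$\phi(j,\mathbf y,f):=\sum_{j'\notin\{0,j\}}\beta(j'|\mathbf y,f),$$

so that $\Pr(\mathcal E_2)=\mathbb E\,\phi(J,Y^n,F)$.

Fix $\eta\in(0,1/6)$. Form $\tilde Y^n$ by replacing each letter of $Y^n$, independently with probability $\eta$, by a uniform letter. The channel from $X$ to $\tilde Y$ is additive and has capacity at most $(1-\eta)C$.

Given $(\tilde Y^n,F)$, draw a conditionally independent copy $(J',Y'^n,\hat J')$ of $(J,Y^n,\hat J)$. Then $J'$ is the output of a randomized decoder for the degraded channel. Applying (14) to that channel with $\sigma=\sqrt n$ shows that $\Pr(J'=J)\to0$. Given $(J,Y'^n,F)$, the variable $\hat J'$ has law $\beta(\cdot|Y'^n,F)$. Consequently,

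$$
\mathbb E\,\phi(J,Y'^n,F)=\Pr(\hat J'\notin\{0,J\})\ge\Pr(\hat J'=J')-\Pr(J'=J)\ge1-\epsilon-o(1).
$$

The pairs $(Y^n,\tilde Y^n)$ and $(Y'^n,\tilde Y^n)$ have the same law. Thus $d_H(Y^n,Y'^n)\le3\eta n$ with probability tending to one, and

$$
1-\epsilon-o(1)\le\mathbb E\sum_{\mathbf y':\,d_H(\mathbf y',Y^n)\le3\eta n}\phi(J,\mathbf y',F)
\le e^{nh_d(3\eta)+o(n)}\,e^{3\eta n\Lambda}\,\Pr(\mathcal E_2).
$$

For the last inequality, exchange the sums over $\mathbf y$ and $\mathbf y'$, and use $W^n(\mathbf y|\mathbf x)\le e^{\Lambda d_H(\mathbf y,\mathbf y')}W^n(\mathbf y'|\mathbf x)$. The exponent is therefore at most $h_d(3\eta)+3\eta\Lambda$, which tends to zero with $\eta$. ∎

### F. Proof of Corollary 5

The bounds (11) follow from Theorems 1 and 4 and Lemma 8. As $P$ tends to the uniform distribution, $dP_{\min}\to1$, and both $L$ and $C$ are asymptotic to $\frac d2\sum_z(P(z)-1/d)^2$. Hence $E^*(W)/C\to1$.

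For the BSC, we have $\theta=p$, $\Lambda=\log\frac{1-p}p$ and $L=\frac12\log\frac1{4p(1-p)}$. This gives (12) and the two limits.

If $p\ge1/10$, the first upper bound in (12) is $1/(2p)\le5$ times the lower bound. The second upper bound is at most $5$ times the lower bound exactly when $4^5p^3(1-p)^7\le1$. The left side of this inequality increases on $(0,1/10]$ and is less than $1/2$ at $p=1/10$. This covers the remaining values of $p$. ∎

## V. Conclusion and Future Work

Once message-independent public discussion is allowed, the tradeoff (1) disappears on every DMC with positive dispersion. On additive channels, the optimal total error probability is compatible with an exponentially small undetected error probability. Faster than exponential decay is impossible there, and a positive exponent at capacity requires the receiver to speak.

Three questions remain open.

1. What is the exact value of $E^*(W)$? We do not know whether further rounds of discussion improve on (6), even for the BSC.
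2. Is there a positive exponent at capacity when the listener knows the noise? Theorem 2 gives only subexponential decay.
3. How much uncertainty about the channel can be tolerated? A hash detects errors under any noise, whereas our tests use the channel law. In particular, our results do not cover the adversarial noise of quantum key distribution.

## Appendix A: Properties of the Exponent

**Lemma 8.** *If $V>0$, then $0<E(P_X,W)<\infty$. For an additive DMC with uniform input, $E(P_X,W)\ge dP_{\min}L$.*

*Proof.* Any map $g$ in the support of a representation satisfies $W(g(x)|x)>0$ for all $x$. Hence $Q_g(x)\ge P_X(x)P_{X|Y}(x|g(x))>0$, and the exponent is finite.

For positivity, take the representation $\mu(g)=\prod_xW(g(x)|x)$. Suppose that its value in (6) is zero. Then $Q_g=P_X$ for every $g$ in its support. Fix $x$ and two outputs $y,y'$ that are both possible under $x$. Compare two maps in the support that differ only at $x$, where they take the values $y$ and $y'$. This gives $P_{X|Y}(\cdot|y)=P_{X|Y}(\cdot|y')$, and hence $\imath(x;y)=\imath(x;y')$. So $\imath(X;Y)$ equals its conditional mean $C$ almost surely, contradicting $V>0$.

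For an additive DMC, give each constant map probability $P_{\min}$, and give the shift $x\mapsto x+z$ probability $P(z)-P_{\min}$. This is a representation. For a shift, $Q_g$ is uniform. For the constant map with value $y$, we have $Q_g(x)=P(y-x)$, so $D(P_X\|Q_g)=L$. The constant maps have total probability $dP_{\min}$. ∎

## Appendix B: Sequential Search by Random Parities

**Lemma 9.** *Let $\Xi$ be a finite vector space over $\mathbb F_d$, let $\pi$ be a positive reference distribution on $\Xi$, and let $\sigma>0$. There is a randomized procedure that queries linear forms at an unknown $\xi\in\Xi$ and returns an estimate $\hat\xi$. For every fixed $\xi$:*

1. *the number $q$ of queries always satisfies $q\log d\le-\log\pi(\xi)+\sigma+\log d$;*
2. *$\Pr(\hat\xi=\xi')\le e^{-\sigma}\pi(\xi')$ for every $\xi'\ne\xi$.*

*Proof.* Give each $\xi'$ the deadline $\nu(\xi'):=\lceil(\sigma-\log\pi(\xi'))/\log d\rceil$. Query independent, uniformly random linear forms one at a time. Stop at the first time $q$ at which some $\xi'$ with $\nu(\xi')=q$ agrees with all $q$ answers, and return such a $\xi'$.

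The true vector always agrees, so $q\le\nu(\xi)$. This proves the first claim. A fixed $\xi'\ne\xi$ can be returned only if the first $\nu(\xi')$ forms all vanish at $\xi'-\xi$. This has probability $d^{-\nu(\xi')}\le e^{-\sigma}\pi(\xi')$. ∎
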